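# Beyond RowNorm: Interpolating Between Radius and Diameter for the Language-Model Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Hilbert's projective distance, steepest descent for a $V\times d$ language-model head is linear minimization over updates of bounded row diameter. Projected RowNorm approximates it in $O(Vd)$ time, but its first-order decrease $\Delta_{\mathrm{RN}}$ can approach $1/\sqrt2$ of the optimum $\Delta_\star$. We introduce a family of seminorms that joins RowNorm's common-ball constraint to the diameter constraint. For every fixed $\rho\in(0,1]$ and $\varepsilon\in(0,1)$, it yields a randomized $O(Vd+V^{1+\rho})$ algorithm whose update is feasible and has decrease at least $(1-\varepsilon)\sqrt{(1-\rho)\Delta_{\mathrm{RN}}^2+\rho\Delta_\star^2}$. When $d\ge V^\rho$, the cost remains $O(Vd)$ and the worst-case ratio rises from $1/\sqrt2$ to $(1-\varepsilon)\sqrt{(1+\rho)/2}$. Every fixed ratio below one is attainable in time subquadratic in $V$. Under the Orthogonal Vectors conjecture, the exponent of $V$ must tend to two as the ratio tends to one.

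## 1 Introduction

A language-model head (LM head) turns a hidden state $h\in\mathbb R^d$ into a distribution $\operatorname{softmax}(Uh)$ on $V$ tokens. Somasundaram et al. (2026a) showed that, in Hilbert's projective distance, the worst-case effect of adding $S$ to $U$ is proportional to the row diameter $D(S)=\max_{i,j}\|s_i-s_j\|$. Let $G\ne0$ be a gradient with rows $g_i^\top$ summing to zero, and let $\eta>0$. The best first-order decrease in this geometry is

$$
\Delta_\star=\max_{D(S)\le\eta}-\langle G,S\rangle_F .
$$

This problem has one constraint per token pair. Projected RowNorm avoids the pairs by confining all rows to a ball of radius $\eta/2$. It costs $O(Vd)$ and achieves $\Delta_{\mathrm{RN}}=\frac\eta2\sum_i\|g_i\|$. With $k=\operatorname{rank}(G)$, the main guarantee of Somasundaram et al. (2026a) is the sharp bound

$$
\frac{\Delta_{\mathrm{RN}}}{\Delta_\star}\ge\sqrt{\frac{k+1}{2k}}>\frac1{\sqrt2}. \tag{1}
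$$

We know of no earlier method with a better guarantee and a cost subquadratic in $V$.

The loss appears when the gradient rows form a large regular simplex. RowNorm then places the update rows about $\eta/\sqrt2$ apart, so its step could be almost $\sqrt2$ times longer. Rescaling by the measured diameter does not repair the worst case. Two extra tokens with tiny opposite gradients bring the diameter to $\eta$ while barely changing either decrease. A better method must locate conflicting pairs and weigh their importance. This raises the question:

> *Can an update recover more than $1/\sqrt2$ of the optimal decrease without examining every token pair?*

We show that it can. For any fixed $\rho\in(0,1]$ and $\varepsilon\in(0,1)$, we compute in $O(Vd+V^{1+\rho})$ time a feasible update whose decrease is at least

$$
(1-\varepsilon)\sqrt{(1-\rho)\,\Delta_{\mathrm{RN}}^2+\rho\,\Delta_\star^2}.
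$$

Up to $\varepsilon$, this closes a fraction $\rho$ of the gap between $\Delta_{\mathrm{RN}}^2$ and $\Delta_\star^2$ on every gradient. For heads with $d\ge\sqrt V$, every ratio below $\sqrt3/2\approx0.866$ is therefore attainable in $O(Vd)$ time. Equation (7) is the precise statement, and Appendices B–D prove it.

Vector norms are Euclidean and $V\ge2$. We write $P=I-\mathbf 1\mathbf 1^\top/V$, and $\operatorname{rad}$ denotes the radius of the smallest enclosing ball. Real arithmetic, comparisons, square roots, and uniform or Gaussian samples have unit cost. Implicit constants may depend on $\rho$ and $\varepsilon$, and on nothing else. Appendix A discusses earlier work and the techniques we borrow.

## 2 An interpolating seminorm

For a probability vector $p$ on the tokens, define the row mean and row variance of $S$ by

$$
m_p=\sum_ip_is_i,\qquad v_p=\sum_ip_i\|s_i-m_p\|^2 .
$$

Fix $\rho\in[0,1]$ and put $\kappa=2/(1+\rho)\in[1,2]$. For two probability vectors $p,q$, set

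$$
\boxed{N_{p,q}(S)^2=\|m_p-m_q\|^2+\kappa\,(v_p+v_q),\qquad D_\rho(S)=\max_{p,q}N_{p,q}(S).} \tag{2}
$$

Each $N_{p,q}$ is the Euclidean norm of a linear function of $S$. Hence $D_\rho$ is a seminorm. It ignores common row shifts, as softmax does.

**The diameter endpoint.** We have $\sum_{i,j}p_iq_j\|s_i-s_j\|^2=\|m_p-m_q\|^2+v_p+v_q$. Applying this identity to $(p,q)$, $(p,p)$, and $(q,q)$ gives

$$
N_{p,q}(S)^2=\sum_{i,j}\Big(p_iq_j+\tfrac{\kappa-1}{2}(p_ip_j+q_iq_j)\Big)\|s_i-s_j\|^2. \tag{3}
$$

The coefficients are nonnegative and sum to $\kappa$. Point masses give $N_{e_i,e_j}(S)=\|s_i-s_j\|$. Thus $D\le D_\rho\le\sqrt\kappa\,D$.

**The radius endpoint.** Suppose the smallest ball containing the rows has center $\zeta$ and radius $r$. Then $v_p+\|m_p-\zeta\|^2\le r^2$, and likewise for $q$. Since $\|m_p-m_q\|^2\le2\|m_p-\zeta\|^2+2\|m_q-\zeta\|^2$, we obtain $D_\rho(S)\le2r$. The center $\zeta$ is a convex combination of rows on the boundary of the ball. Using these weights for both $p$ and $q$ gives equality at $\rho=0$. Therefore

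$$
\boxed{D(S)=D_1(S)\le D_\rho(S)\le D_0(S)=2\operatorname{rad}(S).} \tag{4}
$$

## 3 Geometry of the Interpolated Trust Region

**First-order decrease.** Let $\Delta_\rho$ be the maximum of $-\langle G,S\rangle_F$ subject to $D_\rho(S)\le\eta$. By (4), $\Delta_0=\Delta_{\mathrm{RN}}$ and $\Delta_1=\Delta_\star$. Between these endpoints,

$$
\boxed{\Delta_\rho^2\ \ge\ (1-\rho)\,\Delta_{\mathrm{RN}}^2+\rho\,\Delta_\star^2.} \tag{5}
$$

The proof combines RowNorm with an exact optimizer and compares the support functions of three ellipses. Appendix B gives the argument. It also shows that equality occurs for every value of $\Delta_{\mathrm{RN}}/\Delta_\star$ in $(1/\sqrt2,1]$.

**Why do the variances help?** Suppose $N_{p,q}(S)\le1$, and let $a=s_i-m_p$ and $b=m_q-s_j$. Assume that $\|a\|^2\le v_p$ and $\|b\|^2\le v_q$, and that neither vector has positive inner product with $m_p-m_q$. Expanding $s_i-s_j=(m_p-m_q)+a+b$ gives

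$$
\boxed{\|s_i-s_j\|^2\le1+2\langle a,b\rangle-(\kappa-1)\big(\|a\|^2+\|b\|^2\big).} \tag{6}
$$

If these rows are more than one apart, then $a$ and $b$ have cosine above $\kappa-1=\frac{1-\rho}{1+\rho}$. Spherical hashing separates this cosine from zero with exponent exactly $\rho$. Appendix D shows how to enforce the assumptions of (6) approximately.

## 4 Steepest Descent in Subquadratic Time

**Main result.** Fix $\rho\in(0,1]$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that takes any $G\ne0$ with $\mathbf 1^\top G=0$ and any $\eta>0$, runs in $O(Vd+V^{1+\rho})$ time, and uses $O(Vd+V\log V)$ memory. With probability at least $1-1/V$, its output $S$ satisfies $\mathbf 1^\top S=0$ and

$$
\boxed{
\begin{aligned}
D(S)&\le\eta,\\
\Delta:=-\langle G,S\rangle_F&\ge(1-\varepsilon)\Delta_\rho\ge(1-\varepsilon)\sqrt{(1-\rho)\Delta_{\mathrm{RN}}^2+\rho\Delta_\star^2}.
\end{aligned}} \tag{7}
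$$

Keeping the better of $S$ and projected RowNorm also ensures $\Delta\ge\Delta_{\mathrm{RN}}$.

### 4.1 Packing violated constraints

The algorithm gives each token a budget proportional to $\|g_i\|$. In each round it searches for violated constraints $N_{p,q}$ of small support and charges them to the tokens involved. A token leaves the search when its budget is spent. The search is designed so that the remaining tokens nearly satisfy the diameter bound.

If the total charge is large, the charged constraints give a direction of definite progress toward an optimizer. If it is small, the departed tokens carry little gradient mass, and their rows can be reset at little cost. Appendix C shows that $O(\varepsilon^{-3})$ rounds suffice. Appendix D implements one round in $O(Vd+V^{1+\rho})$ time.

**How much is gained over RowNorm?** Substituting (1) into (7) gives

$$
\boxed{\frac{\Delta}{\Delta_\star}\ge(1-\varepsilon)\sqrt{\frac{k+1}{2k}+\rho\,\frac{k-1}{2k}}\ \ge\ (1-\varepsilon)\sqrt{\frac{1+\rho}{2}}.} \tag{8}
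$$

For $\varepsilon$ small in terms of $\rho$, this exceeds the bound (1) at every rank $k\ge2$. At rank one, RowNorm is already exact. Any ratio $\alpha\in(1/\sqrt2,1)$ is attainable in $O(Vd+V^\beta)$ time for every $\beta>2\alpha^2$. At RowNorm's own cost of $O(Vd)$, the guarantees are as follows.

| Width | Every fixed ratio below |
|---|---|
| $d\ge V^{1/4}$ | $\sqrt{5/8}\approx0.791$ |
| $d\ge V^{1/2}$ | $\sqrt{3/4}\approx0.866$ |
| $d\ge V^{2/3}$ | $\sqrt{5/6}\approx0.913$ |
| $d\ge V$ | $1$ |

**Can the remaining loss be removed?** Say that an algorithm has ratio $\alpha$ if, with probability at least $1-1/V$, it returns a feasible update with decrease at least $\alpha\Delta_\star$. Near ratio one, algebraic search improves on hashing. There is an absolute constant $c>0$ such that, for every fixed $\varepsilon\in(0,1/2]$,

$$
\boxed{\text{ratio }1-\varepsilon\text{ is attainable in time }O\big(Vd+V^{2-c\,\varepsilon^{1/3}/\log(1/\varepsilon)}\big).} \tag{9}
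$$

In the other direction, assume the randomized Orthogonal Vectors conjecture in our machine model. Then for every $\beta<2$ there is an $\alpha<1$ such that

$$
\boxed{\text{ratio }\alpha\text{ is not attainable in time }O(Vd+V^\beta).} \tag{10}
$$

Appendix E proves both statements.

**Practical scope.** These results are asymptotic. Our hidden constants are very large, and we make no claim of a speedup or a lower training loss at current vocabulary sizes. RowNorm is deterministic, whereas our updates are feasible with high probability.

## 5 Conclusion

The common-ball constraint and the diameter constraint are the endpoints of one family of update geometries. Its parameter $\rho$ is both the extra exponent in the running time and the guaranteed fraction of the squared gap recovered. As a result, the constant $1/\sqrt2$ can be improved in $O(Vd)$ time whenever the width is at least a fixed power of the vocabulary size.

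We leave open whether a constant improvement is possible in $O(Vd)$ time at all widths. By Appendix E, this would decide diameter gaps smaller than $\sqrt2$ in $O(Vd\log V)$ time, and we know of no such algorithm.

## Appendix A. Related work

**The LM head and row normalization.** Somasundaram et al. (2026a) posed the diameter problem, gave its vector-flow dual, and derived (1) from Jung's theorem. Their later paper (2026b) also handles the head through the common ball. Row normalization appears as a linear minimization oracle in Pethick et al. (2025), and Lau and Su (2026) obtain the projected form from symmetry. We keep the diameter problem unchanged and improve its approximation guarantee.

**Diameter in high dimensions.** Goel et al. (2001) reduce farthest-neighbor search to near-neighbor search by centering at an enclosing ball and reflecting. The closest algorithmic work is Hajiaghayi and Monemizadeh (2026). For $1<c<\sqrt2$, they approximate the diameter of $n$ given points within a factor $c$ in $n^{2/c^2}\operatorname{poly}(d,\log n)$ time. They use a variance identity, angular filters, and a matching of distant pairs. The worst-case curve in (8) is their exponent at $c=1/\alpha$.

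Their task is to evaluate a diameter, whereas ours is to optimize under a diameter constraint. Moreover, losing a uniform factor $c$ would not give (7), whose loss shrinks as RowNorm approaches optimality. That bound uses the seminorm $D_\rho$ and separate centers for the two ends of a pair.

**Hashing and sketching.** Our hash is the spherical partition of Andoni et al. (2014). The idea of removing dense caps and recursing on their smaller radii is due to Andoni and Razenshteyn (2015). Our ball-fitting routine is a sampled Frank–Wolfe method for enclosing balls (Clarkson, 2010). We apply the sign matrices of Achlioptas (2003) with the grouping trick of Liberty and Zucker (2009).

**Optimization and reductions.** The outer loop is a switching subgradient method (Polyak, 1967). The budget rule comes from the vertex cover algorithm of Bar-Yehuda and Even (1981). The proof of (5) uses Firey's (1962) quadratic mean of convex bodies. In Appendix E, the blocking argument follows Vassilevska Williams and Williams (2010), and the averaging argument follows Blackwell (1956) and Mirrokni et al. (2017). Beretta et al. (2025) give a reduction in a similar spirit, from Earth Mover's Distance to closest pair.

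## Appendix B. Proof of the interpolation inequality

This appendix proves (5) and its sharpness. By scaling, take $\eta=1$.

**Combining the endpoint solutions.** Let $X$ be an exact optimizer and $Y$ the RowNorm update, so that $D_1(X)\le1$ and $D_0(Y)\le1$. For $\lambda,\mu\ge0$ with $\lambda^2+\mu^2=1$, put

$$
S=\lambda\sqrt\rho\,X+\mu\sqrt{1-\rho}\,Y .
$$

Fix $p,q$, and consider the two seminorms $a(\cdot)=\|m_p-m_q\|$ and $b(\cdot)=\sqrt{v_p+v_q}$. They satisfy

$$
a(X)^2+b(X)^2\le1,\qquad a(Y)^2+2b(Y)^2\le1 .
$$

For $s,t\ge0$, the triangle inequality and Cauchy–Schwarz give

$$
\begin{aligned}
s\,a(S)+t\,b(S)
&\le\lambda\sqrt\rho\sqrt{s^2+t^2}+\mu\sqrt{1-\rho}\sqrt{s^2+t^2/2}\\
&\le\sqrt{\rho(s^2+t^2)+(1-\rho)(s^2+t^2/2)}=\sqrt{s^2+t^2/\kappa}.
\end{aligned}
$$

With $s=a(S)$ and $t=\kappa\,b(S)$, this reads $N_{p,q}(S)^2\le N_{p,q}(S)$. Hence $D_\rho(S)\le1$. The decrease of $S$ is $\lambda\sqrt\rho\,\Delta_\star+\mu\sqrt{1-\rho}\,\Delta_{\mathrm{RN}}$. Maximizing over $(\lambda,\mu)$ proves (5).

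**Sharpness.** Fix $\vartheta\in[0,\pi/2)$ and let $V=2n$. Let $t_1,\dots,t_n$ and $t_{n+1},\dots,t_{2n}$ be unit vectors forming two centered regular simplices in orthogonal subspaces. Let $z$ be a unit vector orthogonal to both. Put $\sigma_i=1$ for $i\le n$ and $\sigma_i=-1$ otherwise, and define

$$
g_i=-\tfrac1n\big(\sigma_i\cos\vartheta\;z+\sin\vartheta\;t_i\big).
$$

These rows sum to zero, and $\Delta_{\mathrm{RN}}=1$. Let $p,q$ be uniform on the two halves. Since each simplex is centered, every $S$ satisfies

$$
-\langle G,S\rangle_F\le\cos\vartheta\,\|m_p-m_q\|+\sin\vartheta\,\big(\sqrt{v_p}+\sqrt{v_q}\big)\le\sqrt{1+\rho\sin^2\vartheta}\;N_{p,q}(S).
$$

Thus $\Delta_\rho^2\le1+\rho\sin^2\vartheta$ for all $\rho$. Now take

$$
s_i=\frac{\frac12\sigma_i\cos\vartheta\;z+\sin\vartheta\;t_i}{\sqrt{1+\sin^2\vartheta}}.
$$

Rows in different halves are at distance one. Rows in the same half have squared distance $\frac n{n-1}\cdot\frac{2\sin^2\vartheta}{1+\sin^2\vartheta}$, which is at most one for large $n$. The decrease is $\sqrt{1+\sin^2\vartheta}$. Hence $\Delta_\star^2=1+\sin^2\vartheta$, and (5) is an equality for every $\rho$.

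## Appendix C. From packings to updates

This appendix reduces (7) to a search problem. Put $\delta=\varepsilon/11$ and $\Sigma=\sum_i\|g_i\|$. Let $w_i=\|g_i\|/\Sigma$ and $u_i=-g_i/\|g_i\|$, with $u_i=0$ when $g_i=0$. Define

$$
f(X)=\sum_iw_i\langle u_i,x_i\rangle=-\frac{\langle G,X\rangle_F}{\Sigma},\qquad f^*=\frac{\Delta_\rho}{\eta\Sigma}\ge\frac12 .
$$

Choose a centered $X^*$ with $D_\rho(X^*)\le1$ and $f(X^*)=f^*$. Its rows have mean zero and diameter at most one, so they lie in the unit ball.

**Packings.** Let $X$ have rows in the unit ball. Consider a list of at most $V$ triples $(c,p,q)$, where $c>0$ and $p,q$ are probability vectors with supports of size $O(1)$. Summing over the list, define the *mass* $M=\sum c$ and the *loads* $\ell_i=\sum c\,(p_i+q_i)$. Thus $\sum_i\ell_i=2M$. Token $i$ is *live* if $\ell_i<w_i$ and *exhausted* otherwise. The list is a *packing* for $X$ if:

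- **(P1)** $\ell_i\le w_i$ for every token;
- **(P2)** $N_{p,q}(X)\ge1+\delta$ for every triple;
- **(P3)** $\|x_i-x_j\|\le1+5\delta$ for all live tokens $i,j$.

**The outer loop.** Start from $X=0$ and perform $T=\lfloor72/\delta^3\rfloor+1$ rounds. In each round, compute a new packing for $X$ and proceed as follows.

- If $M\ge\delta$, replace $x_i$ by $x_i-\frac\delta{72}z_i$, where $z_i=w_i^{-1}\sum c\,\nabla_{x_i}N_{p,q}(X)$. Set $z_i=0$ when $w_i=0$.
- If $M<\delta$, form a *candidate* $\widehat X$ by setting the exhausted rows of a copy of $X$ to zero. Then replace $x_i$ by $x_i+\delta u_i$.

End each round by projecting every row of $X$ onto the unit ball. Keep the candidate with the largest value of $f$, and return

$$
S=\frac{\eta}{1+5\delta}\,P\widehat X .
$$

Apart from finding the packing, a round takes $O(Vd)$ time and memory.

**Progress when the mass is large.** We track $E=\sum_iw_i\|x_i-x_i^*\|^2$. Initially $E\le1$, and the projections never increase it. Differentiating (2) gives

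$$
\nabla_{x_i}N_{p,q}(X)=\frac{(p_i-q_i)(m_p-m_q)+\kappa p_i(x_i-m_p)+\kappa q_i(x_i-m_q)}{N_{p,q}(X)} .
$$

The denominator is at least one, the three difference vectors have norm at most two, and $\kappa\le2$. So this gradient has norm at most $6(p_i+q_i)$. By (P1),

$$
\sum_iw_i\|z_i\|^2\le36\sum_{i:\,w_i>0}\frac{\ell_i^2}{w_i}\le72M .
$$

Tokens with $w_i=0$ occur in no triple. Convexity and (P2) therefore give

$$
\sum_iw_i\langle z_i,x_i-x_i^*\rangle\ge\sum c\,\big(N_{p,q}(X)-N_{p,q}(X^*)\big)\ge\delta M .
$$

Hence a round with $M\ge\delta$ lowers $E$ by at least

$$
2\cdot\frac{\delta}{72}\cdot\delta M-\Big(\frac\delta{72}\Big)^2\cdot72M=\frac{\delta^2M}{72}\ge\frac{\delta^3}{72}.
$$

**Progress when the mass is small.** If $M<\delta$ and $f(X)\le f^*-\delta$, the round lowers $E$ by at least $2\delta(f^*-f(X))-\delta^2\ge\delta^2$. Since $E$ stays nonnegative, it cannot fall by $\delta^3/72$ in all $T$ rounds. Some round therefore has $M<\delta$ and $f(X)>f^*-\delta$.

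In that round, the exhausted tokens have total weight at most $2M<2\delta$. Its candidate satisfies

$$
f(\widehat X)\ge f^*-3\delta\ge(1-6\delta)f^* .
$$

**Feasibility and value.** In every candidate, live rows are at most $1+5\delta$ apart by (P3), and a zero row is within distance one of every row. Hence $D(S)\le\eta$. Centering does not change the objective, so

$$
-\langle G,S\rangle_F\ge\frac{1-6\delta}{1+5\delta}\,\Delta_\rho\ge(1-\varepsilon)\Delta_\rho .
$$

To prove (7), it remains to compute a packing with failure probability at most $1/(VT)$, within the stated time and memory.

## Appendix D. Computing a packing

This appendix constructs the packing for a given $X$ and $\rho\in(0,1]$. Each outer round uses fresh randomness and starts from an empty list.

**Reducing the dimension.** We use the following theorem of Achlioptas (2003). For $V+1$ points and $\pi\in(0,1)$, there is a dimension $d'=O(\delta^{-2}\log(V/\pi))$ such that a $d'\times d$ matrix with independent uniform entries $\pm1/\sqrt{d'}$ preserves all squared distances within factors $1\pm\delta/2$, with probability at least $1-\pi$.

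Apply it to $0,x_1,\dots,x_V$ with $\pi=1/(2VT)$, and divide the images by $\sqrt{1+\delta/2}$. On success we obtain a matrix $Y$ with rows in dimension $d'=O(\log V)$ such that

$$
\|y_i\|\le1,\qquad\|y_i-y_j\|\le\|x_i-x_j\|\le(1+\delta)\|y_i-y_j\|. \tag{11}
$$

We check the first condition and stop if it fails.

To compute $Y$, split the sign matrix into $O(1)$ blocks of at most $b=\lceil\frac\rho2\log_2V\rceil$ rows. A block has at most $2^b$ distinct columns. For each $x_i$, add up the coordinates that share a column, then multiply the sums by the distinct columns. This costs $O(d+b2^b)=O(d+V^\rho)$ per token, and $O(Vd+V^{1+\rho})$ in total.

For the rest of this appendix, means, variances, and radii refer to $Y$.

**Charging.** To *charge* a pair $(p,q)$ supported on live tokens, append the triple $(c,p,q)$ with the largest $c$ allowed by (P1). Each charge exhausts a token, so there are at most $V$ charges. We charge only when $N_{p,q}(Y)\ge1+\delta$. By (3) and (11), this ensures (P2).

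Call $(i,j)$ *far* if $\|y_i-y_j\|\ge1+2\delta$. Since $(1+\delta)(1+2\delta)\le1+5\delta$, condition (P3) holds once every far pair contains an exhausted token.

**The hash.** Put $\psi(\gamma)=\frac{1-\gamma}{1+\gamma}$, so that $\psi(\kappa-1)=\rho$. Let

$$
\gamma_1=\min\{\kappa-1+\delta/8,\ \kappa/2\}\in(\kappa-1,1).
$$

Then $0<\psi(\gamma_1)<\rho$. Fix $\tau\in(0,\delta/10]$ so small that $\gamma_0=32\tau/\delta^2$ satisfies $\gamma_0<1$ and $\psi(\gamma_1)/\psi(\gamma_0)<\rho$. Put $\xi=\tau^2/2$.

For a threshold $t>0$, draw independent standard Gaussian vectors $\omega_1,\omega_2,\dots$. Label a unit vector $z$ by the first index $r$ with $\langle\omega_r,z\rangle\ge t$. Let $\overline\Phi$ be the standard normal upper tail. Two unit vectors with inner product $\gamma$ share a label with probability

$$
\frac{I}{2\overline\Phi(t)-I},\qquad I=\Pr[Z_1\ge t,\ Z_2\ge t],
$$

where $Z_1,Z_2$ are standard normals with correlation $\gamma$. This probability lies between $I/(2\overline\Phi(t))$ and $I/\overline\Phi(t)$.

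The variables $Z_\pm=(Z_1\pm Z_2)/2$ are independent, with variances $(1\pm\gamma)/2\le1$. The event defining $I$ implies $Z_+\ge t$. It is implied by $Z_+\ge t+1$ together with $|Z_-|\le1$, and the latter has probability at least $1/2$. The collision probability is therefore at most $\pi_0$ when $\gamma\le\gamma_0$, and at least $\pi_1$ when $\gamma\ge\gamma_1$, where

$$
\pi_0=\frac{\overline\Phi\big(t\sqrt{2/(1+\gamma_0)}\big)}{\overline\Phi(t)},\qquad
\pi_1=\frac{\overline\Phi\big((t+1)\sqrt{2/(1+\gamma_1)}\big)}{4\,\overline\Phi(t)} .
$$

As $t\to\infty$, we have $\log(1/\pi_r)=(\psi(\gamma_r)+o(1))\,t^2/2$ for $r=0,1$. Define

$$
\theta=2\pi_0,\qquad J=\lceil1/\pi_0\rceil,\qquad L=\lceil2/\pi_1\rceil ,
$$

and fix $t$ so large that $\theta<1$ and

$$
\rho':=\frac{\log(L+4)}{\log(1/\theta)}<\rho. \tag{12}
$$

All these parameters depend only on $\rho$ and $\varepsilon$. Labeling a vector takes $O(\log V)$ expected time.

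**Fitting a ball.** For a nonempty token set $A$, the routine $\mathsf{Fit}(A)$ starts with a point mass $p$ on $A$. It draws a batch of $n_0$ independent uniform tokens from $A$. If a sampled token $i$ has $\|y_i-m_p\|^2>v_p+\xi$, it replaces $p$ by $(1-\frac\xi8)p+\frac\xi8e_i$ and draws a new batch. Otherwise it returns $p$.

Each replacement increases the variance by

$$
\frac\xi8\big(\|y_i-m_p\|^2-v_p\big)-\frac{\xi^2}{64}\|y_i-m_p\|^2\ge\frac{\xi^2}{16}.
$$

Since $v_p\le1$, both the number of batches and the support size are at most $F=1+16/\xi^2$. Choose $n_0=O(\log V)$ so that

$$
(V+1)\,F\,(1-\theta/2)^{n_0}\le\theta/2. \tag{13}
$$

One run of $\mathsf{Fit}$ costs $O(\log^2V)$.

**The recursive search.** The procedure $\mathsf{Search}(A,B,n)$ takes two token sets, which may overlap, and an integer $n\ge0$. All calls share the same loads. Calls with an empty set are skipped.

1. *Base case.* Remove exhausted tokens from $A$ and $B$, and return if either set is empty. If $n=0$, scan $A\times B$, charging $(e_i,e_j)$ whenever $(i,j)$ is far and both tokens are still live, and then return.

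2. *Centers.* Let $p=\mathsf{Fit}(A)$ and $q=\mathsf{Fit}(B)$. If $N_{p,q}(Y)\ge1+\delta$, charge $(p,q)$, remove the newly exhausted tokens, and repeat this step, returning if a set becomes empty. Otherwise freeze $A,B,p,q$ and put $a_i=y_i-m_p$ and $b_j=m_q-y_j$.

3. *Outliers.* Define
$$
A^\circ=\{i\in A:\|a_i\|^2\le v_p+\xi\},\qquad B^\circ=\{j\in B:\|b_j\|^2\le v_q+\xi\}.
$$
Call $\mathsf{Search}(A\setminus A^\circ,B,n-1)$ and $\mathsf{Search}(A,B\setminus B^\circ,n-1)$.

4. *Caps.* Let $z_0=m_p-m_q$. Let $z_1,\dots,z_J$ be the vectors $b_j$ of $J$ independent uniform tokens $j\in B$. Define
$$
A_r=\{i\in A^\circ:\langle a_i,z_r\rangle>2\tau\},\qquad B_0=\{j\in B^\circ:\langle b_j,z_0\rangle>2\tau\}.
$$
Call $\mathsf{Search}(A_r,B,n)$ for $0\le r\le J$, and call $\mathsf{Search}(A,B_0,n)$.

5. *Hashing.* Let $A'$ consist of the tokens $i\in A^\circ\setminus\bigcup_rA_r$ with $\|a_i\|\ge\delta/4$. Let $B'$ consist of the tokens $j\in B^\circ\setminus B_0$ with $\|b_j\|\ge\delta/4$. Repeat the following $L$ times. Draw a fresh hash and label the vectors $a_i/\|a_i\|$ and $b_j/\|b_j\|$. For each label, call $\mathsf{Search}$ with parameter $n-1$ on the parts of $A'$ and $B'$ carrying that label.

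All vectors $a_i$, $b_j$, and $z_r$ have norm at most two.

**Caps have smaller radius.** For $i\in A_r$,

$$
\Big\|a_i-\frac\tau2z_r\Big\|^2\le v_p+\xi-2\tau^2+\tau^2=v_p-\xi\le\operatorname{rad}(A)^2-\xi .
$$

The last inequality holds because $p$ is supported on $A$. The same calculation applies to $B_0$. Define the *height* of a call by

$$
\nu=\Big\lfloor\frac{\operatorname{rad}(A)^2+\operatorname{rad}(B)^2}{\xi}\Big\rfloor\le\frac2\xi .
$$

Passing to subsets never raises the height, and each call in step 4 lowers it. All other recursive calls lower $n$. We may therefore argue by induction on $n+\nu$.

**Far pairs are found.** We claim the following for any far pair $(i,j)\in A\times B$ and any loads at the start of the call. With probability at least $1/2$, one of $i,j$ is exhausted when $\mathsf{Search}(A,B,n)$ returns.

For $n=0$ this is certain. For $n\ge1$, condition on the execution of step 2 and on $z_1,\dots,z_J$. We may assume both tokens survive step 2. If either is an outlier or lies in a cap on its side, the pair is passed to a recursive call and induction applies.

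Otherwise, expand $y_i-y_j=z_0+a_i+b_j$. Since $N_{p,q}(Y)<1+\delta$,

$$
\begin{aligned}
(1+2\delta)^2&\le\|z_0\|^2+8\tau+\|a_i+b_j\|^2\\
&\le(1+\delta)^2-\kappa\big(\|a_i\|^2+\|b_j\|^2\big)+2\kappa\xi+8\tau+\|a_i+b_j\|^2 .
\end{aligned}
$$

We have $2\kappa\xi+8\tau\le10\tau\le\delta$ and $(1+2\delta)^2-(1+\delta)^2\ge2\delta$. Therefore

$$
\langle a_i,b_j\rangle\ge(\kappa-1)\|a_i\|\,\|b_j\|+\frac\delta2 .
$$

Both norms are at most two. It follows that both are at least $\delta/4$, so $(i,j)\in A'\times B'$. It also follows that the cosine is at least $\kappa-1+\delta/8\ge\gamma_1$.

Each repetition of step 5 thus keeps the pair together with probability at least $\pi_1$. By induction, it succeeds with probability at least $\pi_1/2$, whatever happened before. All repetitions fail with probability at most $(1-\pi_1/2)^L\le e^{-1}<1/2$. This proves the claim.

**Subproblems contain few pairs.** Define

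$$
\Psi_n(A,B)=|A|+|B|+\theta^n|A|\,|B| .
$$

In the bounds below, $|A|$, $|B|$, and $\Psi_n(A,B)$ refer to the sets at the start of the call. Removing tokens only decreases them.

Step 2 draws at most $(V+1)F$ batches from each side. If more than a $\theta/2$ fraction of the current set lies outside the current ball, a batch misses all those tokens with probability at most $(1-\theta/2)^{n_0}$. By (13), the final outlier fraction on a given side exceeds $\theta/2$ with probability at most $\theta/2$. Its expectation is therefore at most $\theta$. So each call in step 3 has expected $\Psi_{n-1}$ at most $\Psi_n(A,B)$.

For step 5, call $(i,j)$ *crowded* if $\langle a_i,b_j\rangle>2\tau$. Suppose $i$ forms a crowded pair with a fraction $\varphi$ of the frozen set $B$. Then $i\in A'$ with probability at most $(1-\varphi)^J$. Since $\varphi(1-\varphi)^J\le1/J\le\pi_0$, the expected number of crowded pairs in $A'\times B'$ is at most $\pi_0|A||B|$.

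Every other pair in $A'\times B'$ has cosine at most $2\tau/(\delta/4)^2=\gamma_0$, so it collides with probability at most $\pi_0$. One repetition thus keeps at most $\theta|A||B|$ pairs in expectation. The labels partition $A'$ and $B'$. Hence the calls of one repetition have expected total $\Psi_{n-1}$ at most $\Psi_n(A,B)$.

**Running time.** Iterations of step 2 that end in a charge cost $O(V\log^2V)$ over all calls, so we set them aside. Outside its recursive calls, a call then has expected cost at most $\Lambda\Psi_n(A,B)$, where $\Lambda=O(\log^2V)$. This includes the scan at $n=0$.

Let $Q=(J+2)(L+4)$. We claim that, for any initial loads, a call of height at most $\nu$ has expected total cost at most

$$
\Lambda\,(L+4)^n\,Q^\nu\,\Psi_n(A,B).
$$

This holds for $n=0$. For $n\ge1$, there are two outlier calls, $L$ repetitions, and at most $J+2$ cap calls. No cap call occurs at height zero. By induction, the expected cost divided by $\Lambda\Psi_n(A,B)$ is at most

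$$
1+(L+2)(L+4)^{n-1}Q^\nu+(J+2)(L+4)^nQ^{\nu-1}=1+(L+3)(L+4)^{n-1}Q^\nu .
$$

This is at most $(L+4)^nQ^\nu$, as claimed.

Let $K=\lceil\log V/\log(1/\theta)\rceil$. Then $\Psi_K([V],[V])\le3V$ and $(L+4)^K=O(V^{\rho'})$. The height is bounded by a constant. Including the charges, $\mathsf{Search}([V],[V],K)$ therefore has expected cost at most some $W=O(V^{1+\rho'}\log^2V)$.

**Completing the proof.** Run this top-level call $O(\log V)$ times, keeping the loads between runs. Stop a run once its cost exceeds $4W$, finishing any charge in progress. By Markov's inequality, a given far pair contains an exhausted token after a run with conditional probability at least $1/2-1/4$.

With a sufficiently large constant in the number of runs, a union bound covers all far pairs except with probability $1/(2VT)$. Together with (11), this gives a packing except with probability $1/(VT)$.

By (12), the runs take $O(V^{1+\rho'}\log^3V)=O(V^{1+\rho})$ time. The recursion has depth $O(\log V)$ and stores $O(V)$ numbers per level. The sketch $Y$ occupies $O(V\log V)$ memory. With Appendices B and C, this proves (7). ∎

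## Appendix E. Ratios close to one

This appendix proves (9) and (10).

**A faster packing for the exact geometry.** We use Theorem 1.5 of Alman, Chan, and Williams (2016). Fix $\delta$, and take $n$ red and $n$ blue points in $\{0,\dots,R-1\}^{d'}$. Their randomized algorithm finds a $(1+\delta)$-approximate Euclidean farthest blue neighbor of every red point in time $(d'n+n^{2-\sigma})\operatorname{polylog}(nR)$. Here $\sigma=\Omega(\delta^{1/3}/\log(1/\delta))$ with an absolute implied constant, and we may assume $\sigma\le1$.

Run Appendix C with $\rho=1$. Compute the sketch (11) with blocks of $\lceil\frac14\log_2V\rceil$ rows, at cost $O(Vd+V^{3/2})$. Round the sketch to a grid of side $R=O(\sqrt{d'}/\delta)$, moving each point by at most $\delta/4$. Split the tokens into $O(\sqrt V)$ groups of size at most $\lceil\sqrt V\rceil$.

For each pair of groups, including equal ones, apply the cited algorithm to the rounded points of their live tokens. Repeat it $O(\log V)$ times to make its failure probability polynomially small. If a reported pair has $\|y_i-y_j\|\ge1+\delta$, charge $(e_i,e_j)$ and process the same two groups again. Otherwise, or if a group has no live token, move on. At that moment, every live pair from the two groups satisfies

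$$
\|x_i-x_j\|\le(1+\delta)\Big[(1+\delta)\Big(1+\frac{3\delta}2\Big)+\frac\delta2\Big]\le1+5\delta .
$$

So the result is a packing. There are $O(V)$ pairs of groups and at most $V$ charges. Each costs $V^{1-\sigma/2}\operatorname{polylog}V$, for a total of $O(V^{2-\sigma/3})$. This proves (9).

**An update oracle estimates diameters.** Suppose an algorithm has ratio $\alpha\le1$, and fix $\gamma>0$. We show that $O(\log V)$ calls and $O(Vd\log V)$ further operations distinguish $D(X)\le\alpha$ from $D(X)>1+\gamma$.

Center $X$. Put $m=2\lceil\log_2V\rceil$ and $\|Z\|_{(m)}=(\sum_i\|z_i\|^m)^{1/m}$. Starting from $Z=0$, repeat the following $T'=\lceil32m/\gamma^2\rceil$ times:

1. Let $C$ have rows $\|z_i\|^{m-2}z_i$.
2. Call the algorithm with $G=-PC$ and $\eta=1$, and center its output $S$. If $G=0$, take $S=0$.
3. Replace $Z$ by $Z+X-S$.

Accept if every row of $Z/T'$ has norm at most $\gamma/2$. All calls succeed with probability $1-O(\log V/V)$, and we assume they do. The matrix $X-Z/T'$ is an average of feasible updates. Hence acceptance implies $D(X)\le1+\gamma$.

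Suppose now that $D(X)\le\alpha$. Then $X/\alpha$ is feasible, so each call gives $\langle C,X-S\rangle_F\le0$. The gradient of $\|Z\|_{(m)}^2$ is a nonnegative multiple of $C$. At $Z\ne0$, its second derivative in a direction $H$ with rows $h_i$ is at most

$$
2(m-1)\,\|Z\|_{(m)}^{2-m}\sum_i\|z_i\|^{m-2}\|h_i\|^2\le2(m-1)\|H\|_{(m)}^2 .
$$

Here we used the concavity of $x\mapsto x^{2/m}$ and then Hölder's inequality. The function is continuously differentiable everywhere, so the resulting Taylor bound also holds on segments through zero.

The rows of $X-S$ have norm at most two, and $V^{2/m}\le2$. Each step therefore raises $\|Z\|_{(m)}^2$ by at most $8m$. At the end, every row of $Z/T'$ has norm at most $\sqrt{8m/T'}\le\gamma/2$, and the test accepts.

**The conditional lower bound.** The Orthogonal Vectors conjecture asserts that for every $\beta'<2$ there is a constant $C_0$ with the following property. No bounded-error $O(n^{\beta'})$ algorithm detects an orthogonal pair between two sets of $n$ Boolean vectors of dimension $C_0\log n$. The announced refutations of the Strong Exponential Time Hypothesis are not known to refute this conjecture (Chukhin, 2026).

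Under the conjecture, the proof of Theorem 4.1 in Rubinstein (2018) gives the following. For every $\beta'<2$, there are constants $\lambda>0$ and $C_1$ such that no $O(n^{\beta'})$ algorithm solves this problem: given $A,B\subseteq\{0,1\}^d$ of size at most $n$, with $d\le C_1\log n$, decide whether their minimum Hamming distance is at least $d/2$ or at most $(1/2-\lambda)d$.

Given $\beta<2$, choose $\max\{\beta,1\}<\beta'<2$. Write $\hat a=(2a-\mathbf 1)/\sqrt d$, which is a unit vector. Let $X$ have a row $(\hat a,1)$ for each $a\in A$ and a row $(-\hat b,-1)$ for each $b\in B$. Repeat rows so that $V=2n$.

Squared distances within either class are at most $4$. Across the classes they equal $8-4\operatorname{Ham}(a,b)/d$. The two cases thus give

$$
D(X)^2\le6\qquad\text{or}\qquad D(X)^2\ge6+4\lambda .
$$

Choose $\alpha<1$ and $\gamma>0$ with $\alpha\sqrt{1+2\lambda/3}>1+\gamma$. Apply the preceding test to $\alpha X/\sqrt6$. An $O(Vd+V^\beta)$ algorithm with ratio $\alpha$ would separate the two cases in time $O(n\log^2n+n^\beta\log n)=O(n^{\beta'})$. This contradiction proves (10). ∎
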